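# Maximum Margin at a Fixed Effective Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Constant Rate Approximate Maximum Margin Algorithm (CRAMMA) is known to approach the maximum margin when its threshold parameter $\beta$ tends to infinity and its effective learning rate tends to zero. We ask whether the second limit is needed. We prove that for almost every training set with at least three support vectors it is not, provided the patterns are presented at random. Every sufficiently small fixed rate then leads to the exact maximum margin as $\beta\to\infty$, with an error polynomially small in the number of updates. The condition on the data is arithmetic: the dual coefficients should be rationally independent. The conclusion fails for two support vectors at almost every small rate, for orthonormal patterns, and, under cyclic presentation, on an open set of training sets.

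## 1 Introduction

Each update of a Perceptron-like algorithm turns the weight vector through an angle governed by the effective learning rate, that is, the learning rate divided by the norm of the weight vector. One expects that such an algorithm cannot locate the optimal direction more finely than it moves, and the known guarantees reflect this. In ALMA [6], MICRA [16] and the Perceptron with dynamic margin [12] the effective rate decays during the run. The margin Perceptron with constant shrinking [13] uses a learning rate proportional to the required accuracy. Stochastic gradient descent on the logistic loss reaches the maximum margin with a fixed nominal rate [10], but its weight vector diverges, so the effective rate again vanishes.

CRAMMA, due to Tsampouka and Shawe-Taylor [15], allows this expectation to be tested. It keeps the effective rate constant, lowers a margin threshold $\beta/t^\epsilon$ with the number $t$ of updates, and stops when all patterns clear the threshold. Its maximum margin theorem requires the constant rate to be proportional to $\beta^{-\delta}$ with $0<\epsilon\delta<1$. At $\delta=0$ the same analysis leaves an error proportional to the rate.

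The general theory of constant step methods does not settle this case. For incremental subgradient methods it bounds the error of the best iterate by a multiple of the step, and random order only improves the factor [11]. Constant step stochastic gradient descent settles into a stationary distribution [4], and for non-convex objectives the global optimum may lie outside its support [14].

Here we show that for $\delta=0$ and random presentation the error typically disappears altogether. The steps keep their size and nothing is averaged. However, exchanging two updates made long ago displaces the present weight vector by an exponentially small amount. The order of the updates can therefore encode the optimal direction to any precision, and the stopping rule recognises when it has done so. The difficulty is that only misclassified patterns may be used. To our knowledge this is the first guarantee of maximum margin at an effective rate which neither decays nor depends on the accuracy.

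Several ingredients have precedents. Near the optimum CRAMMA resembles the Perceptron on inseparable data [3], and the relation of such dynamics to rotations of a torus is known from error diffusion [1]. Reaching a point by constructing a bounded backward orbit is the idea behind the covering property of iterated function systems [2]. With two support vectors we meet a nonlinear version of the contracted rotations studied in [7].

Section 2 describes CRAMMA near the optimal direction. The main theorem is proved in Sect. 3, and Sect. 4 shows that none of its assumptions can be dropped. Section 5 deals with generic data and the soft margin. Our conclusions are in Sect. 6.

## 2 CRAMMA Near the Optimal Direction

The patterns $y_1,\dots,y_m$ are augmented and reflected as in [15], and rescaled so that $\max_k\|y_k\|=1$. The margin of a unit vector $v$ is $\min_k v\cdot y_k$, and a pattern attaining this minimum is called *worst*. We denote by $\gamma>0$ the maximum margin and by $u$ the optimal direction.

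Starting from $u_1=y_1/\|y_1\|$, CRAMMA with effective rate $\eta$ performs updates

$$u_{t+1}=\frac{u_t+\eta y_k}{\|u_t+\eta y_k\|}\qquad\text{with}\qquad u_t\cdot y_k\le C(t)\equiv\frac{\beta}{t^\epsilon}\ . \tag{1}$$

A pattern satisfying the inequality is *misclassified*. We assume throughout that $\eta<\frac12(\sqrt{1+8\gamma}-1)$. By [15, Theorem 1], whose proof does not use the order of presentation, the algorithm then reaches a time $t_{\rm c}$ at which no pattern is misclassified. Writing $f\gamma$ for the margin of $u_{t_{\rm c}}$, we have

$$1\ge f>C(t_{\rm c})/\gamma\ ,\qquad t_{\rm c}>t_0\equiv(\beta/\gamma)^{1/\epsilon}\ . \tag{2}$$

In [15] the patterns are presented cyclically. We call the presentation *random* if, given the past, every misclassified pattern has probability at least $p>0$ of triggering the next update. Uniform sampling with replacement has $p=1/m$.

Let $S=\{k:u\cdot y_k=\gamma\}$ index the support vectors and let $s=|S|$. Optimality of $u$ means that

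$$\gamma u=\sum_{k\in S}\alpha_ky_k\ ,\qquad \alpha_k\ge0\ ,\qquad\sum_{k\in S}\alpha_k=1\ .$$

We call the training set *non-resonant* if the support vectors are linearly independent and the numbers $\alpha_k$ are linearly independent over the rationals. In particular all $\alpha_k$ are then positive. Almost every training set is non-resonant (Sect. 5).

Set $h=\eta\gamma$. If $v\cdot u>0$, an update $v\mapsto v'$ with $v\cdot y_k\le\gamma$ gives $v'\cdot u\ge(v\cdot u+h)/(1+h+\eta^2/2)$. Hence

$$1-v'\cdot u\le\frac{1-v\cdot u+\eta^2/2}{1+h}\ . \tag{3}$$

The fixed point of this recursion is $\eta/(2\gamma)$. After a number of such updates depending only on $\eta$ and $\gamma$, the direction therefore stays in the cap

$$\|v-u\|^2\le2\eta/\gamma\ . \tag{4}$$

For small $\eta$, only support vectors can satisfy $v\cdot y_k\le\gamma$ in this cap.

We magnify the neighbourhood of $u$ by writing

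$$v=\frac{u+\eta x}{\omega}\ ,\qquad x\perp u\ ,\qquad\omega=\omega(x)=\sqrt{1+\eta^2\|x\|^2}\ .$$

For $k\in S$ let $z_k=y_k-\gamma u$, so that $z_k\perp u$ and $\|z_k\|\le1$. The update with $y_k$ becomes a map $T_k$, and

$$T_k(x)=\frac{x+\omega z_k}{1+h\omega}\ ,\qquad v\cdot y_k=\frac{\gamma+\eta\,x\cdot z_k}{\omega}\ . \tag{5}$$

Let $V$ be the span of the $z_k$. We write $x=x^\parallel+x^\perp$ with $x^\parallel\in V$ and $x^\perp\perp V$. Each $T_k$ divides $x^\perp$ by $1+h\omega$.

In what follows $O(\cdot)$ refers to $h\to0$ and is uniform over bounded sets and over sequences of updates of bounded length. From (5),

$$T_k(x)=(1-h)(x+z_k)+O(h^2)\ ,\qquad DT_k(x)=(1-h)I+O(h^2)\ . \tag{6}$$

For $q\in V$ the equation $T_k(x)=q$ reads $x=q+\omega(x)(hq-z_k)$. For bounded $q$ and small $h$ the right side is a contraction of $V$. Thus $T_k^{-1}(q)$ exists and equals $(1+h)q-z_k+O(h^2)$. Finally,

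$$T_jT_k(x)-T_kT_j(x)=h(z_j-z_k)+O(h^2)\ . \tag{7}$$

Reversing two consecutive updates $j,k$ therefore moves their end point by $h(z_j-z_k)+O(h^2)$. If the end point is held fixed, it moves their starting point by $-h(z_j-z_k)+O(h^2)$.

## 3 Maximum Margin Under Random Presentation

**Theorem 1.** *For every non-resonant training set with $s\ne2$ there is an $\eta_*>0$ with the following property. Fix $\eta<\eta_*$ and $\epsilon>0$, and let the presentation be random. Then $f\to1$ in probability as $\beta\to\infty$. More precisely, there is a $\kappa>0$, depending only on the training set, $\eta$ and $p$, such that for all large $\beta$*

$$f>1-t_0^{-\kappa}\qquad\text{and}\qquad t_{\rm c}\le t_0\,(1-t_0^{-\kappa})^{-1/\epsilon}$$

*with probability at least $1-e^{-\sqrt{t_0}}$.*

Call an update *legal* if it uses a worst pattern or a pattern with $v\cdot y_k\le\gamma(1-\eta^2)$. As long as $C(t)\ge\gamma(1-\eta^2)$ and the algorithm has not stopped, every legal update is available to it. By (5), an update with $k\in S$ is legal whenever $x\cdot z_k\le-h$.

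We shall show that legal updates lead arbitrarily close to $u$. To this end we construct a guiding orbit which has an infinite past and ends exactly at $u$, and then show how to catch up with it. The case $s=1$ is easy and is treated in Lemma 3. Until then let $s\ge3$.

Up to a factor, the only linear relation among the $z_k$ is $\sum\alpha_kz_k=0$. For a vector $N=(N_k)_{k\in S}$ of non-negative integers write $Z(N)=\sum N_kz_k$ and $|N|=\sum N_k$. Non-resonance has two consequences. First, for every $\ell\ge1$,

$$\theta(\ell)\equiv\min_{1\le|N|\le\ell}\|Z(N)\|>0\ . \tag{8}$$

Second, the vectors $Z(N)$ are dense in $V$. Indeed, fix $j\in S$. The $z_k$ with $k\neq j$ form a basis of $V$, in which $z_j$ has coordinates $-\alpha_k/\alpha_j$. By Kronecker's theorem the large positive multiples of $z_j$ are dense modulo the lattice generated by this basis, and the compensating coefficients $N_k$ are positive. By compactness, all points of a bounded subset of $V$ can be approximated to a given precision with bounded $|N|$.

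Let $E$ be the set of ordered pairs $(j,k)$ with $z_j\cdot z_k<0$. These pairs form a connected graph on $S$. Otherwise $S$ would split into non-empty parts $S_1,S_2$ with no negative inner product between them, and the non-zero vector $\sum_{S_1}\alpha_kz_k=-\sum_{S_2}\alpha_kz_k$ would have non-positive squared norm. Since $z_j=\sum_k\alpha_k(z_j-z_k)$, the differences $z_j-z_k$ with $(j,k)\in E$ span $V$.

By compactness there is therefore a $c\in(0,1]$ such that, for all $x\in V$,

$$\min_{k\in S}x\cdot z_k\le-c\|x\|\ ,\qquad\min_{(j,k)\in E}x\cdot(z_j-z_k)\le-c\|x\|\ . \tag{9}$$

Proper subsets of the $z_k$ are linearly independent, so we may also require

$$\|Z(N)\|\ge c|N|\quad\text{whenever some }N_k=0\ . \tag{10}$$

To *spend a budget* $N$ means to make $|N|$ steps as follows. Among the indices $k$ used fewer than $N_k$ times so far, take one which minimises $x\cdot z_k$ at the current point $x$.

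**Lemma 1.** *Let $\|x+Z(N)\|\le c^2/4$ with $|N|$ bounded, and let $h$ be small. Spend $N$ from $x$, using either the maps $T_k$ or the translations by $z_k$. At every step the chosen index either minimises $x\cdot z_k$ over all of $S$ or satisfies $x\cdot z_k\le-c^2/2$. In particular, with the maps $T_k$ all updates are legal, and they end at $x+Z(N)+O(h)$.*

*Proof.* Let $x'$ be the current point and $M\neq0$ the remaining budget. By (6), $\|x'+Z(M)\|\le c^2/2$. If all $M_k$ are positive the first alternative holds. Otherwise (10) gives

$$\sum_kM_k\,z_k\cdot Z(M)=\|Z(M)\|^2\ge c^2|M|^2\ .$$

Some $k$ with $M_k>0$ then has $z_k\cdot Z(M)\ge c^2$, and so $x'\cdot z_k\le-c^2/2$. ∎

**Lemma 2.** *Let $K=1+6/c$. There are constants $r\in(0,c^2/64]$ and $L$ such that for all small $h$ there is an orbit $q_{t+1}=T_{k_t}(q_t)$, $t<0$, in $V$ with $q_0=0$. It is divided into rounds of at most $L$ updates and has the following properties, uniformly in $t$.*

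1. *Every round starts and ends in the ball $\|q\|\le c^2/8$.*
2. *$q_t\cdot z_{k_t}\le-\min\{c\|q_t\|,r\}+O(h)$.*
3. *$q_t\cdot z_{k_t}\le-Kh$.*
4. *For each $(j,k)\in E$, every round contains consecutive updates $j,k$ starting at a point $q$ with $q\cdot z_j\le-2r$ and $q\cdot z_k\le-2r$.*

*Proof.* Since $s\ge3$, any two of the $z_k$ are linearly independent. We can thus choose $r>0$ and points $g_{jk}\in V$, $(j,k)\in E$, with

$$\|g_{jk}\|\le c^2/16\ ,\qquad g_{jk}\cdot z_j\le-4r\ ,\qquad g_{jk}\cdot z_k\le-4r\ .$$

Necessarily $r\le c^2/64$.

Given $q\in V$ with $\|q\|\le c^2/8$, we construct a *leg of type* $(j,k)$ ending at $q$. By density there is an $N$, with $|N|$ at most a constant $L_0$, such that $\hat q=q-Z(N)-z_j-z_k$ lies within $r$ of $g_{jk}$. Starting at $\hat q$, translate by $z_j$, then by $z_k$, and then spend $N$ by translations. This path ends at $q$.

At every step of the path, the current point $x$ and index $l$ satisfy $x\cdot z_l\le-\min\{c\|x\|,r\}$. For the first two steps this follows from the choice of $g_{jk}$ and from $z_j\cdot z_k<0$. For the others it follows from Lemma 1.

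Now keep these indices and pull $q$ back by the maps $T_l^{-1}$. The resulting leg is within $O(h)$ of the path. It satisfies property 2 with error at most $K_0h$, where $K_0$ depends only on $L_0$ and the training set. It starts within $r+O(h)$ of $g_{jk}$, hence at norm at most $5c^2/64+O(h)$. Another leg can therefore be placed before it.

Fix an integer $n_0\ge(K_0+K+1)/c^2$. A round consists of $n_0+1$ legs of each type, so we take $L=(n_0+1)|E|(L_0+2)$. We build the rounds one at a time, backwards from $0$. A new round has properties 1, 2 and 4, and we repair it if it lacks property 3.

Suppose an update of the new round, with index $l$ at a point $q$, violates property 3. Then $\|q\|=O(h)$ by property 2. By (6) and (8), all other points within $2L$ updates of $q$ have norm at least $\theta(2L)/2$. In particular the new round is not the final one, which ends at $0$, so another round follows it in time. By property 2, at every other update of these two rounds $q_t\cdot z_{k_t}$ is below a negative constant independent of $h$.

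By (9) and (10) there is a pair $(j,k)\in E$ with $z_l\cdot(z_j-z_k)\ge c\|z_l\|\ge c^2$. In the following round, reverse the initial two updates in $n_0$ legs of type $(j,k)$. Then recompute both rounds backwards from the unchanged end point. By (7) the point $q$ moves by $-n_0h(z_j-z_k)+O(h^2)$, after which

$$q\cdot z_l\le K_0h-n_0c^2h+O(h^2)\le-Kh\ .$$

Apart from the midpoints of the reversed pairs, all points move by $O(h)$. Both updates of a reversed pair have $q_t\cdot z_{k_t}\le-3r+O(h)$, again because $z_j\cdot z_k<0$. One leg of type $(j,k)$ remains unreversed. Both rounds now have all four properties.

The indices of a round are altered at most once and its points are recomputed at most twice. Hence the errors do not accumulate, and the construction defines an infinite orbit. ∎

**Lemma 3.** *Let the training set be non-resonant with $s\ne2$, and let $\eta$ be small. There is an $A=A(\eta)$ such that, for every $\zeta\in(0,\frac12]$ and every unit vector $v$ with $v\cdot u>0$, some sequence of at most $A\ln(1/\zeta)$ legal updates leads from $v$ to a margin larger than $\gamma(1-\zeta)$.*

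*Proof.* We begin by updating on worst patterns. This brings us into the cap (4), where $\omega\le2$ and $x^\perp$ decays geometrically. If $s=1$ then $V=\{0\}$ and the claim follows. If $s\ge3$, (5) and (9) give

$$\|T_k(x)^\parallel\|^2\le\|x^\parallel\|^2-2c\omega\|x^\parallel\|+\omega^2\ .$$

Thus $\|x^\parallel\|^2$ falls by at least $3$ when $\|x^\parallel\|\ge2/c$, and $\|x^\parallel\|$ never grows by more than $2$. After a number of updates independent of $v$ we have $\|x^\parallel\|\le4/c$ and $\|x^\perp\|\le h$. The latter bound persists.

We now follow the orbit of Lemma 2 round by round. Let $d=x-q$ be our displacement from it at the start of a round. If $\|d\|\le r$, Lemma 1 allows us to spend the budget formed by the indices of that round. This changes $d$ by at most $K_1h$ for a constant $K_1$. Choose an integer $n_1$ and then $\sigma$ with

$$(n_1-1)c/3\ge K_1+1\ ,\qquad\sigma=\min\{r/4,\ c\,\theta(n_1L)/16\}\ .$$

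Call a round *clear* if all its updates start at points of norm at least $4\sigma/c$. Among $n_1$ consecutive rounds at most one is not clear, since otherwise (6) and (8) would give $\theta(n_1L)\le8\sigma/c+O(h)$. In a round which is not clear we spend its budget.

Consider a clear round of length $\ell$ with $6h/c\le\|d\|\le\sigma$. By (9) there is a pair $(j,k)\in E$ with $d\cdot(z_j-z_k)\le-c(\|d\|-h)$. We copy the indices of the round, except that we reverse the pair $j,k$ supplied by property 4.

These updates are legal. Outside the reversed pair we stay within $\sigma+O(h)$ of $q_t$, while $q_t\cdot z_{k_t}\le-4\sigma+O(h)$ by property 2. At the two reversed updates the relevant inner products are at most $-2r+\sigma+O(h)$.

By (6) and (7) the new displacement is $(1-\ell h)\bigl(d+h(z_j-z_k)\bigr)+O(h^2)$. Moreover,

$$\|d+h(z_j-z_k)\|^2\le\|d\|^2-2ch\|d\|+6h^2\le\|d\|^2-ch\|d\|\le(\|d\|-ch/2)^2\ .$$

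The clear round therefore reduces $\|d\|$ by at least $ch/3$.

Suppose that initially $\|d\|\le\sigma/2$. Until $\|d\|$ drops below $6h/c$, each group of $n_1$ rounds reduces it by at least $h$, and it never exceeds $\sigma/2+K_1h\le\sigma$. It thus drops below $6h/c$ within $n_2=n_1\lceil\sigma/h\rceil$ rounds.

From then on we copy the indices $k_t$ exactly. By (6) each update multiplies the distance to $q_t$ by at most $1-h/2$. Each is legal, because property 3 gives $x\cdot z_{k_t}\le-Kh+6h/c=-h$.

It remains to join the orbit. Given $n\ge1$, let $q$ be the start of the $(n_2+n)$-th round from the end. By density there is an $N$, with $|N|$ bounded independently of $h$ and $n$, such that $\|x^\parallel+Z(N)-q\|\le\sigma/4$. Spending $N$ is legal by Lemma 1 and gives $\|d\|\le\sigma/2$. The procedure above then ends at a point with

$$\|x\|\le(6h/c)(1-h/2)^n\ .$$

Its margin is at least $\gamma-\|v-u\|\ge\gamma-\eta\|x\|$. The total number of updates is at most $Ln$ plus a constant depending on $\eta$, which proves the lemma. ∎

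*Proof of Theorem 1.* Let $\eta_*$ be such that Lemma 3 holds for $\eta<\eta_*$. Put

$$\nu=A\ln(1/p)\ ,\qquad\kappa=\frac1{3(1+\nu)}\ ,\qquad\zeta=\tfrac12t_0^{-\kappa}\ .$$

For large $\beta$ we have $2\zeta\le\eta^2$. The times at which $\gamma(1-2\zeta)\le C(t)\le\gamma(1-\zeta)$ form the interval

$$t_0(1-\zeta)^{-1/\epsilon}\le t\le t_0(1-2\zeta)^{-1/\epsilon}\ ,$$

whose length is at least $t_0\zeta/\epsilon$. Within it every legal update is available until the algorithm stops.

Divide the interval into blocks of $n=\lceil A\ln(1/\zeta)\rceil$ updates, and condition on the past at the start of a block. With probability at least $p^n\ge p\zeta^\nu$ the algorithm either follows the sequence of Lemma 3 to its end or stops on the way. In the first case its margin exceeds $C(t)$, so it stops as well. The probability of outlasting the interval is thus at most

$$\exp\left(-p\,\zeta^\nu\left\lfloor\frac{t_0\zeta/\epsilon-2}{n}\right\rfloor\right)\ .$$

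The exponent has order $t_0^{2/3}/\ln t_0$, so this is below $e^{-\sqrt{t_0}}$ for large $\beta$. Outside this event $t_{\rm c}\le t_0(1-2\zeta)^{-1/\epsilon}$, and (2) gives $f>1-2\zeta$. ∎

*Remark 1.* The exponent $\kappa$ delivered by the proof is small. Theorem 1 removes the error left by a fixed rate, but it does not claim that a fixed rate is faster than a vanishing one.

## 4 Necessity of the Assumptions

Theorem 1 excludes two support vectors, resonant data and cyclic presentation. Each of these can prevent convergence to the maximum margin. For fixed $\eta$ and $\epsilon$ write $\bar f=\limsup_{\beta\to\infty}f$.

**Theorem 2.**

1. *Let the training set be non-resonant with $s=2$. For almost every sufficiently small $\eta$ we have $\bar f<1$ for every order of presentation.*
2. *Let the training set consist of $m\ge2$ orthonormal patterns. For every $\eta$ it has a neighbourhood on which $\bar f<1$ for every order of presentation.*
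3. *There are a non-empty open set of training sets with $s=3$ and a $b>0$ such that, under cyclic presentation, $\bar f\le1-b\eta$ on this set for all sufficiently small $\eta$.*

*Proof.* Consider runs with fixed $\eta$ and $\beta\to\infty$, on training sets which are fixed or converge to a separable one. Count the updates backwards from the end of each run. Pass to a subsequence along which the final threshold converges, as do the direction and the index at every fixed position. Since $t_{\rm c}\to\infty$, we have $C(t_{\rm c}-i)/C(t_{\rm c})\to1$ for each $i$.

The limit is a sequence of unit vectors $v_t$, $t\le0$, in the cone spanned by the patterns. It obeys (1) with indices $k_t$ and a constant threshold $C\le\gamma$. We call such a sequence a *history*. The margin of $v_0$ is $\gamma\lim f$, so $v_0=u$ if $f\to1$.

By (3) every history lies in the cap (4). For small $\eta$ it therefore uses only support vectors, and (5) gives

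$$x_t\cdot z_{k_t}\le\gamma(\omega-1)/\eta\le\tfrac12h\|x_t\|^2\ ,\qquad h\|x_t\|=O(\sqrt\eta)\ . \tag{11}$$

We shall also use the positive multiples $a_t$ of $v_t$ defined by $a_0=v_0$ and $a_{t+1}=a_t+\eta\|a_t\|y_{k_t}$. In parts 2 and 3 all $v_t\cdot y_{k_t}$ are non-negative. Then $\|a_t\|$ increases at least geometrically with $t$, and

$$v_0=\eta\sum_{t<0}\|a_t\|\,y_{k_t}\ . \tag{12}$$

*Part 1.* We show that the set $H$ of small $h$ admitting a history with $v_0=u$ has measure zero. Such a history lies in the line $V$, because $x_0^\perp=0$. Identify $V$ with $\mathbb R$ so that $z_1>-z_2>0$. The ratio $z_1/z_2=-\alpha_2/\alpha_1$ is irrational.

By (11), index 1 is used only at $x\le0$ and index 2 only at $x\ge0$. The steps are $z_k+O(\sqrt\eta)$ and the history is bounded, so the index changes infinitely often. For small $h$ the maps $T_k$ are increasing on $[-2,2]$. At a change of index the orbit thus lies in $J=[T_2(0),T_1(0)]$, which it cannot leave. Hence all $x_t$ lie in $J$.

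By (7), for $x,x'\in J$,

$$T_1(x)\ge T_1T_2(0)>T_2T_1(0)\ge T_2(x')\ .$$

It follows that the sequence of indices cannot contain both $1w1$ and $2w2$ for any word $w$. Indeed, the point reached after $1w$ would exceed the point reached after $2w$, although the first is non-positive and the second non-negative. Binary words with this property are balanced [8, Chap. 2], and there are only $O(n^3)$ balanced words of length $n$ [8, 9].

As $h\to0$, blocks of $\ell$ consecutive $x_t$ accumulate only at sequences in $[z_2,z_1]$ whose increments equal $z_1$ modulo $z_1-z_2$. An irrational rotation is equidistributed uniformly in its starting point. The means of these sequences therefore tend uniformly to $(z_1+z_2)/2>0$ as $\ell\to\infty$. Fix $\ell$ so that, for small $h$, any $\ell$ consecutive $x_t$ have sum at least 2.

Let $h_1$ be small and let $h,h'\in H\cap[h_1,h_1+h_1^2]$. Suppose their histories $x_t,x'_t$ share the last $n$ indices, where $\ell$ divides $n$. From (5), $\partial T_k(x)/\partial h=-T_k(x)+O(h)$. Hence $e_t=x'_t-x_t$ satisfies

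$$e_{t+1}=\lambda_te_t-(h'-h)\bigl(x_{t+1}+O(h)\bigr)\ ,\qquad\lambda_t=1-h+O(h^2)\ .$$

With $W_0=1$ and $W_i=\lambda_{-1}\cdots\lambda_{-i}$, the condition $e_0=0$ becomes

$$(h'-h)\sum_{i=0}^{n-1}W_i\bigl(x_{-i}+O(h)\bigr)=W_ne_{-n}\ .$$

Each block of $\ell$ terms contributes at least its first weight, so the sum is at least 1. Thus $|h'-h|\le4(1-h_1/2)^n$. The set $H\cap[h_1,h_1+h_1^2]$ is covered by $O(n^3)$ sets of this diameter, and letting $n\to\infty$ shows that it has measure zero.

*Part 2.* If the claim failed, the orthonormal set would have a history ending at $u=m^{-1/2}\sum_ky_k$. By (12) every index occurs in it. Let $k$ be the index whose last occurrence, at time $\tau$, is earliest.

In passing from $a_\tau$ to $u$, the $k$-th coordinate increases by $\eta\|a_\tau\|$. Every other coordinate is updated later and so increases by strictly more. The $k$-th coordinate of $v_\tau$ is therefore strictly the largest. All coordinates are non-negative, so $v_\tau\cdot y_k>m^{-1/2}=\gamma$. This contradicts $C\le\gamma$.

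*Part 3.* Consider the patterns $(1,4,1)$, $(1,2,-1)$, $(1,-4,0)$, divided by $\sqrt{18}$ and presented in this order. Here $u=(1,0,0)$ and $\alpha=(2,2,3)/7$, and all nearby sets also have three support vectors. In units of $1/\sqrt{18}$,

$$z_1=(4,1)\ ,\qquad z_2=(2,-1)\ ,\qquad z_3=(-4,0)\ .$$

Suppose the claim fails in every neighbourhood of this set. Then there are training sets tending to it, rates $\eta\to0$, and cyclic histories whose final margin is $\gamma-o(\eta)$. By (5), $x_0\cdot z_k\ge-o(1)$ for all $k$, and so $x_0\to0$. In a cyclic history, a pattern which is passed over at its turn has $v\cdot y_k\ge C$.

We first show that $v\cdot y_1\ge C$ after every turn of pattern 1. In the cap, an update with $y_k$ changes $v\cdot y_1$ by

$$\eta\bigl(y_k\cdot y_1-(v\cdot y_k)(v\cdot y_1)\bigr)+O(\eta^2)=\eta\bigl(z_k\cdot z_1+o(1)\bigr)\ .$$

The products $z_k\cdot z_1$ tend to $17/18$, $7/18$ and $-16/18$. If $v\cdot y_1<C$ after a turn of pattern 1, that turn was an update. The value after its previous turn was then smaller by at least $\eta/20$. Repeating the argument drives $v\cdot y_1$ to $-\infty$ in the past, which is impossible.

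By (12) pattern 2 is used, since $v_0$ is close to $u$. Let $\tau$ be the last time it is used and let $x=x_\tau$. At that time $v\cdot y_1\ge C\ge v\cdot y_2$, so $x\cdot(z_1-z_2)\ge0$. Also $x\cdot z_2\le o(1)\|x\|$ by (11). Every limit of positive multiples of $x$ therefore lies in the cone

$$\mathcal C=\{(X,Y):-Y\le X\le Y/2\}\ .$$

Let $P$ and $Q$ be the sums of the ratios $\|a_t\|/\|a_\tau\|\ge1$ over the later updates with patterns 1 and 3 respectively. Then

$$x+\omega(z_2+Pz_1+Qz_3)=\bigl(1+h\omega(1+P+Q)\bigr)x_0\ ,\qquad\omega=\omega(x)\to1\ .$$

If $\|x\|+P+Q$ were unbounded, dividing by it would give a non-trivial relation $\bar x+\bar Pz_1+\bar Qz_3=0$ with $\bar x\in\mathcal C$ and $\bar P,\bar Q\ge0$. Its second coordinate forces $\bar x=0$ and $\bar P=0$, and then $\bar Q=0$. So $\|x\|+P+Q$ is bounded.

The number of later updates is thus bounded and each ratio tends to 1. Along a subsequence $P$ and $Q$ tend to non-negative integers $\bar P$ and $\bar Q$, and $x$ tends to

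$$(X,Y)=(-2-4\bar P+4\bar Q,\ 1-\bar P)\in\mathcal C\ .$$

Membership of $\mathcal C$ gives $|X|\le Y\le1$, whereas $X\equiv2\pmod 4$. This contradiction completes the proof. ∎

*Remark 2.* Non-resonant sets are dense near the orthonormal one. By part 2, the rate $\eta_*$ of Theorem 1 therefore cannot be bounded below in terms of $m$, a lower bound on $\gamma$ and the conditioning of the patterns.

*Remark 3.* At a fixed small rate, the bounds of [15] give a limiting error $O(\eta)$ for every order. On almost every training set of part 3, cyclic presentation thus loses a fraction of the margin of exact order $\eta$, while random presentation at the same rate loses nothing.

## 5 Generic Data and the Soft Margin

Let $y_k=l_k(\xi_k,\rho)$, with instances $\xi_k\in\mathbb R^D$, a fixed $\rho>0$ and fixed labels $l_k=\pm1$ of both signs. The soft margin extension [5, 15] gives each pattern a private coordinate of size $\Delta$. Non-resonance is unaffected by a common rescaling of the patterns.

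**Proposition 1.** *For almost every $(\xi_1,\dots,\xi_m)$ the training set, if separable, is non-resonant. For almost every $(\xi_1,\dots,\xi_m,\Delta)$ the extended training set is non-resonant.*

*Proof.* Outside a null set, any $D+1$ or fewer patterns are linearly independent. Any $D+1$ support vectors then determine $u/\gamma$. Its component in $\mathbb R^D$ is non-zero because both labels occur, so a further support vector would have its instance on a prescribed hyperplane. The support vectors are therefore linearly independent almost everywhere.

Let $G$ be their Gram matrix. Then $\alpha$ is proportional to $G^{-1}\mathbf 1$. For a fixed index set and a non-zero integer vector $n$, the quantity $n^{\mathsf T}G^{-1}\mathbf 1$ is a rational function of the instances. Choose $j$ with $n_j\ne0$, set $\xi_j=0$, and let the other instances in the index set be orthogonal with lengths tending to infinity. The function tends to $n_j/\rho^2\neq0$, so its zero set is null. There are only countably many such functions.

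Extended patterns are linearly independent whenever $\Delta\ne0$. Their Gram matrix is $G+\Delta^2I$, and as $\Delta\to\infty$

$$n^{\mathsf T}(G+\Delta^2I)^{-1}\mathbf 1=\Delta^{-2}n^{\mathsf T}\mathbf 1-\Delta^{-4}n^{\mathsf T}G\mathbf 1+O(\Delta^{-6})\ .$$

The polynomial $n^{\mathsf T}G\mathbf 1$ contains the term $n_j\|\xi_j\|^2$, so this rational function is non-zero as well. ∎

*Remark 4.* The functions $n^{\mathsf T}G^{-1}\mathbf 1$ remain non-zero when the patterns vary freely, which justifies the genericity statements in Remarks 2 and 3.

*Remark 5.* By [15, Theorem 2], a run which achieves a fraction $f$ of the maximum margin in the extended space has a 2-norm soft margin objective within a factor $f^{-2}$ of the minimum. For almost all data and $\Delta$ with $s\ne2$, randomly presented CRAMMA therefore also solves the soft margin problem in the limit $\beta\to\infty$ at every sufficiently small fixed rate.

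## 6 Conclusions

For almost every training set we determined whether CRAMMA needs a vanishing rate in order to reach the maximum margin. Under random presentation every sufficiently small fixed rate suffices, unless there are exactly two support vectors, in which case almost every small rate fails. The order of presentation and the arithmetic of the dual coefficients play no role in the usual bounds, yet each can decide whether an error remains. We have not determined the best exponent in Theorem 1, nor whether the theorem holds when the patterns are reshuffled in every epoch instead of being sampled with replacement.
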